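# Scenario sets that determine convex chance-constrained problems, with applications to Helly's theorem with tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider chance-constrained problems with $n$ continuous variables, a linear objective without scenario-dependent costs, and finitely many equiprobable convex scenarios, at most $p$ of which may be violated. We ask how many scenarios must be kept, with $p$ unchanged, to preserve the optimal value or the infeasibility of the problem. For all $n\ge3$ and $p\ge0$, the worst-case answer lies between $1/e$ and $5$ times $\binom{n+p}{p+1}$. This determines the Helly number with tolerance $p$ of convex sets in these dimensions up to an absolute constant. For fixed $n\ge3$ its order is $p^{n-1}$, whereas the known upper bound has order $p^n$. For $n=2$ our bounds differ by a logarithmic factor. If violated scenarios must satisfy convex recovery constraints, the answer lies between $n^{p+1}$ and $20\,n^{p+1}$ for all $n\ge2$. All lower bounds hold with scenario sets that are halfspaces.

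**Keywords** Chance constraints · Helly's theorem · Tolerance · Scenario reduction · Recovery mode

**Mathematics Subject Classification** 90C15 · 52A35 · 05D05

## 1 Introduction

The optimal value of a feasible convex program in $n$ variables is determined by at most $n$ of its finitely many constraints. This consequence of Helly's theorem is the basis of the scenario approach to optimization under uncertainty [1], and it explains why constraint generation can stop long before it has added every constraint. Decomposition algorithms for chance-constrained problems [2–4] rely on a similar hope. Their master problem initially ignores all scenarios, and a scenario becomes visible only when it contributes a cut. This paper asks how many scenarios have to become visible.

We use the model of Lodi, Malaguti, Nannicini and Thomopulos [4]. Each scenario $i\in[k]=\{1,\dots,k\}$ has a set $C_i$ of decisions that permit normal operation and a set $\bar C_i$ of decisions that permit recovery. We assume the following:

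(A1) the scenarios are equiprobable, so that a risk level $\alpha$ allows $p=\lfloor\alpha k\rfloor$ of them to enter recovery;

(A2) the deterministic feasible set $X\subseteq\mathbb R^n$ is compact and convex, and all $C_i,\bar C_i\subseteq\mathbb R^n$ are closed and convex;

(A3) the objective is a linear function $cx$, with no scenario-dependent terms.

The sets in (A2) may be projections of recourse problems of any dimension. Scenario-dependent costs can be brought to the form (A3) by adding $2k$ variables [4], but our bounds then give no information.

For $S\subseteq[k]$, define

$$
\begin{array}{rll}
v(S)=\max & cx\\
\text{s.t.:} & x\in X\\
& z_i=0\Rightarrow x\in C_i, & i\in S\\
& z_i=1\Rightarrow x\in \bar C_i, & i\in S\\
& \sum_{i\in S}z_i\le p,\quad z\in\{0,1\}^S,
\end{array}\tag{CCPR}
$$

with $v(S)=-\infty$ in case of infeasibility. We write (CCP) for the ordinary chance-constrained problem, in which $\bar C_i=\mathbb R^n$ for all $i$. As in a master problem, the budget $p$ stays the same when scenarios are omitted, so $v(S)\ge v([k])$.

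We call $S$ *determining* if $v(S)=v([k])$. Let $h(n,p)$ be the least number such that every instance of (CCP), whatever the value of $k$, has a determining set of at most that size. Define $r(n,p)$ in the same way for (CCPR).

The number $h(n,p)$ is the *Helly number with tolerance $p$* of convex sets in $\mathbb R^n$, studied by Montejano and Oliveros [5]. They bounded it by a hypergraph parameter of Erdős and Gallai [6]. Together with an estimate of Tuza [7], this gives

$$
h(n,p)\le\binom{n+p+1}{n}+\binom{n+p}{n},\tag{1}
$$

which has order $p^n$ for fixed $n$. See [8] for an account and for topological extensions. In optimization, Gärtner [9] studied the structure that survives the optimal removal of $p$ constraints. The recent work [10, Sect. 6.1] uses an argument related to [5] to bound the number of scenarios that support the resulting solution. We know of no earlier improvement of the order in (1) for general convex sets, and of no matching lower bound. The question also arises in the convergence proof of [4], which traces the infeasibility of (CCPR) to two disjoint scenario sets. Two sets do not suffice in general, see Sect. 4.1.

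Our contributions are as follows. First, for all $n\ge3$ and $p\ge0$ we prove

$$
\frac1e\binom{n+p}{p+1}\le h(n,p)\le5\binom{n+p}{p+1}.
$$

Thus the true exponent of $p$ is $n-1$. In the plane we reduce the quadratic bound (1) to $O(p\log p)$, but we do not close the gap to the linear lower bound. Second, for all $n\ge2$ and $p\ge0$ we prove

$$
n^{p+1}\le r(n,p)\le20\,n^{p+1}.
$$

For $n\ge3$ the two answers are, up to constants, the numbers of multisets and of words of size $p+1$ over $n$ symbols. Allowing recovery to be infeasible, which is one of the ways in which [4] extends [3], therefore turns polynomial growth in $p$ into exponential growth. Third, we derive consequences for decomposition algorithms, for Value-at-Risk optimization, and for Carathéodory's theorem with tolerance.

Section 2 treats (CCP) and Sect. 3 treats (CCPR). Section 4 contains the applications, and Sect. 5 concludes.

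## 2 Determining sets for (CCP)

We write $C_A=\bigcap_{i\in A}C_i$, where $C_\emptyset$ is the whole space, and use the same convention for other families. A point $x$ *misses* the sets indexed by $V(x)=\{i:x\notin C_i\}$. Families may contain repeated sets.

For both (CCP) and (CCPR), it suffices to study infeasible instances. Indeed, suppose that $v=v([k])$ is finite, and take $\delta>0$ smaller than every positive difference $v(S)-v$. Then $S$ is determining if and only if its problem becomes infeasible when $X$ is replaced by $X\cap\{cx\ge v+\delta\}$. We may also assume $X\neq\emptyset$, as otherwise the empty set is determining.

Call a finite family *$p$-infeasible* if every point of $\mathbb R^n$ misses more than $p$ of its members. In an infeasible instance of (CCP), $S$ is determining exactly when $(C_i\cap X)_{i\in S}$ is $p$-infeasible. Conversely, a $p$-infeasible family of compact convex sets gives such an instance when $X$ is a large box. Hence $h(n,p)$ is the largest size of an inclusion-minimal $p$-infeasible family of compact convex sets.

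Compactness is immaterial here. Given arbitrary convex sets, choose a point in each nonempty $C_A$, and replace each set by the convex hull of the chosen points it contains. This does not change which subfamilies intersect.

### 2.1 Overview of the approach

In a minimal $p$-infeasible family, every set is missed by some point that misses exactly $p+1$ sets. The sets containing such a point cannot be satisfied together with any set that it misses, and Helly's theorem certifies this using $n$ of the former. Counting certificates of size $n$ leads to the exponent in (1).

We seek certificates only within the horizontal hyperplane through the point, where $n-1$ sets suffice. Such a certificate is weaker, but it still excludes one side of the hyperplane, and this is enough if the points are ordered by height. A second difficulty is that one point may account for many sets of the family. We show that such a point has correspondingly many certificates.

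We use two known facts.

**Basis property** (see [1]). Let $f$ be a strictly convex function on $\mathbb R^d$ with bounded sublevel sets. Let $Y$ and $D_j$, $j\in J$, be finitely many closed convex sets with a common point, and let $y$ minimize $f$ over $Y\cap D_J$. Then $y$ minimizes $f$ over $Y\cap D_B$ for some $B\subseteq J$ with $|B|\le d$.

To see this, apply Helly's theorem to the sets $D_j$ and $Y\cap\{f<f(y)\}$. Every subfamily with empty intersection includes the last set.

For the second fact, call a sequence of pairs of finite sets $(A_i,T_i)$ *skew* if $A_i\cap T_i=\emptyset$ for all $i$, and $A_i\cap T_j\ne\emptyset$ for all $i<j$. Call it *$(a,b)$-skew* if also $|A_i|\le a$ and $|T_i|\le b$ for all $i$.

**Skew set-pair theorem** (Frankl [11], Kalai [12]). An $(a,b)$-skew sequence has length at most $\binom{a+b}{a}$.

### 2.2 Infeasibility certificates

The next lemma rests on the counting of bases by their number of violated constraints, due to Clarkson [13]; see also [14]. Enlarging the sets to remove degeneracy is in the spirit of [15]. By *dummy indices* we mean new elements that index no set.

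**Lemma 1** *Let $d\ge0$ and $s\ge1$. Let $K$ and $D_j$, $j\in J$, be finitely many compact convex sets in $\mathbb R^d$. Suppose that $D_J\neq\emptyset$ and that every point of $K$ misses at least $s$ of the $D_j$. Then there is a $(d,s-1)$-skew sequence of length $\binom{d+s-1}{d}$, on $J$ together with dummy indices, such that $K\cap D_{A\cap J}=\emptyset$ for each of its pairs $(A,T)$.*

*Proof* We first construct a skew sequence of pairs $(B,T)$ of subsets of $J$, with $|B|\le d$, such that

$$
\sum_{(B,T)}(1-\xi)^{|B|}\xi^{|T|}=1\quad\text{identically in }\xi,\tag{2}
$$

$$
K\cap D_B=\emptyset\quad\text{whenever }|T|<s.\tag{3}
$$

If $K=\emptyset$, which is necessarily the case for $d=0$, the single pair $(\emptyset,\emptyset)$ suffices. Assume $K\ne\emptyset$.

The $s$-th largest of the distances $\operatorname{dist}(y,D_j)$ is continuous in $y$ and positive on $K$. Hence there is $\delta>0$ such that every point within distance $\delta$ of $K$ is farther than $\delta$ from at least $s$ of the $D_j$. Put

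$$
f(y)=\operatorname{dist}(y,K)+\varepsilon\|y\|^2,
$$

with $\varepsilon>0$ so small that $f\le\delta$ on $K$.

Choose radii $\rho_j$ independently and uniformly in $(0,\delta)$, and let $D'_j=\{y:\operatorname{dist}(y,D_j)\le\rho_j\}$. For $R\subseteq J$, let $y_R$ be the minimizer of $f$ over $D'_R$. It does not depend on the radii outside $R$. Therefore, almost surely,

$$
\operatorname{dist}(y_R,D_j)\ne\rho_j\qquad\text{for all }R\subseteq J,\ j\notin R.\tag{4}
$$

Fix radii with this property.

Call $B$ a *basis* if no proper subset of $B$ has the same minimizer. By the basis property, $|B|\le d$. Every constraint in $B$ is active at $y_B$, because an inactive constraint of a convex program can be dropped. By (4), no other constraint is active. Thus distinct bases have distinct minimizers.

Let $T(B)=\{j:y_B\notin D'_j\}$. Every $R$ contains a basis with minimizer $y_R$, so $y_R=y_B$ holds if and only if

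$$
B\subseteq R\subseteq J\setminus T(B).
$$

These intervals partition the subsets of $J$. Including each index in $R$ independently with probability $1-\xi$ gives (2) for the pairs $(B,T(B))$.

List the bases by nonincreasing value of $f(y_B)$. If $B$ precedes $B'$ and $B\cap T(B')=\emptyset$, then $y_{B'}\in D'_B$ and $f(y_{B'})\le f(y_B)$. This forces $y_{B'}=y_B$, a contradiction. So the sequence is skew.

If $|T(B)|<s$, the choice of $\delta$ gives $\operatorname{dist}(y_B,K)>\delta$. Then $f>\delta$ on all of $D'_B$, which proves (3).

Now discard the pairs with $|T|\ge s$. For each remaining pair put $a=d-|B|$ and $b=s-1-|T|$, and take a set $Z$ of $a+b$ dummy indices. Replace the pair by the $\binom{a+b}{a}$ pairs

$$
\bigl(B\cup E,\;T\cup(Z\setminus E)\bigr),\qquad E\subseteq Z,\ |E|=a.
$$

Distinct sets $E,E'$ of equal size satisfy $E\cap(Z\setminus E')\ne\emptyset$, so the new sequence is $(d,s-1)$-skew.

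The number of pairs that replace $(B,T)$ is the coefficient of $\xi^{s-1}$ in $\xi^{|T|}(1-\xi)^{|B|-d-1}$. For a discarded pair this coefficient is zero. By (2), the total length is the coefficient of $\xi^{s-1}$ in $(1-\xi)^{-d-1}$, which is $\binom{d+s-1}{d}$. □

For the rest of Sect. 2, put $\tau=p+1$ and

$$
M_s=\binom{n+\tau+s-2}{n-1}\Big/\binom{n+s-2}{n-1}=\prod_{j=0}^{n-2}\frac{\tau+s+j}{s+j}.
$$

**Proposition 1** *Let $C_1,\dots,C_k$ be a $p$-infeasible family of compact convex sets in $\mathbb R^n$, and let each of the points $x_1,\dots,x_m$ miss exactly $\tau$ of them. Suppose that each $x_a$ misses at least $s\ge1$ sets that contain all the other points $x_b$. Then $m\le2M_s$.*

*Proof* Let $K_a$ be the intersection of $s$ such sets for $x_a$, so that $x_b\in K_a$ for all $b\ne a$. Let $J_a=[k]\setminus V(x_a)$. A point of $K_a$ misses at least $\tau$ sets, and at most $\tau-s$ of them are indexed by $V(x_a)$. It therefore misses at least $s$ sets indexed by $J_a$.

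Call the last coordinate the *height*, and let $H_a$ be the horizontal hyperplane through $x_a$. The sets $C_j\cap H_a$, $j\in J_a$, have the common point $x_a$. Apply Lemma 1 to them inside $H_a$, with $d=n-1$ and $K=K_a\cap H_a$. We obtain $\binom{n+s-2}{n-1}$ pairs $(A,T)$ for each $a$.

For every such pair, the convex set $K_a\cap C_{A\cap J_a}$ is disjoint from $H_a$. Hence it lies strictly below or strictly above $H_a$. Reversing the height if necessary, we may assume that it lies below for at least half of all the pairs, and we keep only those pairs.

Number the points by nondecreasing height. List the retained pairs by increasing $a$, and for each $a$ in the order given by Lemma 1. Replace each pair $(A,T)$ belonging to $x_a$ by $(A,T\cup V(x_a))$.

We claim that the resulting sequence is $(n-1,\tau+s-1)$-skew. The size bounds are clear, and the two sets of each pair are disjoint because $A$ consists of elements of $J_a$ and dummy indices. Pairs belonging to the same point satisfy the intersection condition by Lemma 1. Finally, let $A$ belong to $x_a$ and let $b>a$. The point $x_b$ lies in $K_a$ and is not below $H_a$, so $x_b\notin C_{A\cap J_a}$. Thus $A\cap V(x_b)\ne\emptyset$, which proves the claim.

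The skew set-pair theorem now gives

$$
\frac m2\binom{n+s-2}{n-1}\le\binom{n+\tau+s-2}{n-1}.\qquad\square
$$

### 2.3 Instances that need many scenarios

The next construction attaches private sets to a small common core, as in the extremal hypergraphs of [7,16]. It is realized on a grid with geometrically growing coordinates, a device also used in [17].

**Proposition 2** *Let $1\le m\le n-1$. There is a $p$-infeasible family of closed halfspaces in $\mathbb R^n$ in which every $p$-infeasible subfamily has at least $m\binom{n+p-m}{p}$ members.*

*Proof* Put $d=n-m+1\ge2$ and $Q=n+1=d+m$. Identify $\mathbb R^n$ with the space of pairs $(u,w)\in\mathbb R^d\times\mathbb R^m$ satisfying $\sum_lw_l=0$. Let $\Gamma$ be the set of vectors $\gamma\in\mathbb Z_{\ge0}^d$ with coordinate sum $|\gamma|=p$. It has $\binom{n+p-m}{p}$ elements. The family consists of

$$
\begin{aligned}
F_{j,t}&=\{u_j\le Q^t\}, && j\in[d],\ t=0,\dots,p,\\
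G_{\gamma,l}&=\Bigl\{\sum_{j=1}^dQ^{-\gamma_j}u_j+w_l\ge d+1\Bigr\}, && \gamma\in\Gamma,\ l\in[m].
\end{aligned}
$$

Consider any point $(u,w)$, and let $\beta_j$ be the number of sets $F_{j,t}$ that it misses. If $|\beta|>p$, it already misses more than $p$ sets. Otherwise $u_j\le Q^{\beta_j}$ for all $j$. Choose $l$ with $w_l\le0$. The point misses $G_{\gamma,l}$ for every $\gamma\in\Gamma$ with $\gamma\ge\beta$. Since $d\ge2$, there are at least $p-|\beta|+1$ such vectors. Hence the family is $p$-infeasible.

Now fix $\gamma$ and $l$, and take

$$
u_j=Q^{\gamma_j},\qquad w_l=1-m,\qquad w_{l'}=1\quad(l'\ne l).
$$This point misses exactly $p$ of the sets $F_{j,t}$, and it lies in $G_{\gamma,l'}$ for $l'\neq l$. If $\gamma'\neq\gamma$, then $\gamma_j>\gamma'_j$ for some $j$. The left-hand side of the inequality for $G_{\gamma',l'}$ is then at least $Q+1-m=d+1$ for every $l'$. So the family is no longer $p$-infeasible if any one set $G_{\gamma,l}$ is deleted. □

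The same proof applies if every halfspace is replaced by a slightly larger open one, because the argument for $p$-infeasibility has slack $1$.

### 2.4 The Helly number with tolerance

We can now combine the two propositions.

**Theorem 1** *For all $n\ge3$ and $p\ge0$,*

$$
\frac1e\binom{n+p}{p+1}\le h(n,p)\le5\binom{n+p}{p+1}.
$$

*Moreover, $h(1,p)=2(p+1)$ and*

$$
3(p+1)\le h(2,p)\le2(p+1)\bigl(2+\ln(p+1)\bigr).
$$

*Proof* We start with the upper bounds. Let $C_1,\dots,C_k$ be a minimal $p$-infeasible family of compact convex sets. For each $i$, some point misses at most $p$ of the other sets. That point misses exactly $\tau$ sets, including $C_i$. Therefore the collection

$$
\mathcal V=\{V(x):x\in\mathbb R^n,\ |V(x)|=\tau\}
$$

covers $[k]$. For $s=0,\dots,\tau$, define

$$
g(s)=\max_{\mathcal W\subseteq\mathcal V}\Bigl(\Bigl|\bigcup\mathcal W\Bigr|-s|\mathcal W|\Bigr).
$$

Then $g(0)=k$ and $g(\tau)=0$.

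For $s\ge1$, let $\mathcal W$ be a maximizer for $g(s-1)$ of smallest cardinality. Each member of $\mathcal W$ has at least $s$ elements that belong to no other member, since otherwise it could be removed without decreasing the objective. Proposition 1 gives $|\mathcal W|\le2M_s$. Using $\mathcal W$ in the definition of $g(s)$ shows that $g(s-1)-g(s)\le2M_s$. Summing over $s$,

$$
h(n,p)\le2\sum_{s=1}^{\tau}M_s.\tag{5}
$$

Let $L=\sum_{s=1}^\tau1/s\le1+\ln\tau$. The right-hand side of (5) equals $2\tau$ for $n=1$, and $2\tau(1+L)$ for $n=2$.

For $n\ge3$, every factor in the product defining $M_s$ decreases with $s$. Keeping only the first two factors of $M_s/M_1$, we obtain

$$
\sum_{s=1}^\tau\frac{M_s}{M_1}\le\frac{2}{(\tau+1)(\tau+2)}\sum_{s=1}^\tau\frac{(\tau+s)(\tau+s+1)}{s(s+1)}.
$$

The last sum equals

$$
\sum_{s=1}^\tau\Bigl(1+\frac\tau s+\frac\tau{s+1}+\frac{\tau^2}{s(s+1)}\Bigr)=2\tau L+\frac{\tau^3+\tau}{\tau+1}\le2\tau L+\tau^2.
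$$

The difference $L-\tau/8$ is largest at $\tau=8$, where it is below $15/8$. Hence $2\tau L+\tau^2\le\frac54(\tau+1)(\tau+2)$, and (5) gives

$$
h(n,p)\le5M_1=5\binom{n+p}{p+1}.
$$

For the lower bounds, take $n+1$ halfspaces with empty intersection, any $n$ of which intersect, and repeat each of them $p+1$ times. This family is minimal $p$-infeasible, so $h(n,p)\ge(n+1)(p+1)$. This settles the cases $n\le2$ and $p=0$.

For $n\ge3$ and $p\ge1$, put

$$
y=\frac{n-1}{p+1},\qquad j=\lfloor y\rfloor,\qquad\theta=\frac jy\in[0,1],\qquad m=j+1\le n-1.
$$

Then

$$
\binom{n+p-m}{p}\Big/\binom{n+p-1}{p}=\prod_{i=1}^p\Bigl(1-\frac j{n-1+i}\Bigr)\ge\Bigl(1-\frac\theta{p+1}\Bigr)^p\ge e^{-\theta}.
$$

Since $m>y$, we also have

$$
\frac{1+y}{m}=1+\frac{y-j}{m}\le2-\theta\le e^{1-\theta}.
$$

Proposition 2 therefore yields

$$
h(n,p)\ge m\binom{n+p-m}{p}\ge\frac{1+y}{e}\binom{n+p-1}{p}=\frac1e\binom{n+p}{p+1}.\qquad\square
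$$

### 2.5 Comparison with the Erdős–Gallai bound

The proof of (1) uses convexity only through Helly's theorem. The minimal subfamilies with empty intersection form a hypergraph whose edges have at most $n+1$ vertices, and $p$-infeasibility says that no $p$ vertices meet all edges.

At that level of generality the order $p^n$ cannot be improved [16]. Take $n+p$ core vertices, and for each $n$-subset of the core form an edge by adding a new vertex. No $p$ vertices meet all edges, but $p$ vertices suffice once any new vertex is deleted with its edge. The number of new vertices is

$$
\binom{n+p}{n}=\frac{p+1}{n}\binom{n+p}{p+1}.
$$

By Theorem 1, convex sets in $\mathbb R^n$ cannot attain the Erdős–Gallai bound when $n\ge3$ and $p+1>5n$. When $p=O(n)$, on the other hand, Theorem 1 shows that (1) is tight up to a constant factor, even for halfspaces.

## 3 Determining sets for (CCPR)

Recovery constraints cause no increase if they relax the normal ones, that is, if $C_i\subseteq\bar C_i$ for all $i$. Each $\bar C_i$ is then a hard constraint, which can be represented by $p+1$ copies in an instance of (CCP). Thus $h(n,p)$ scenarios still suffice.

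In general, however, violating one scenario can force the decision into a region where a new group of scenarios becomes relevant. The upper bound below combines set-pair counting with branching on violated constraints, as in [18]. The lower bound shows that the whole branching tree may be needed.

**Theorem 2** *For all $n\ge2$ and $p\ge0$,*

$$
n+n^2+\dots+n^{p+1}\le r(n,p)\le20\,n^{p+1}.
$$

*The lower bound holds with all $C_i$ and $\bar C_i$ halfspaces.*

*Proof of the lower bound* Put $\kappa=1/(n-1)$. Let $a_1,\dots,a_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex inscribed in the unit sphere. Thus $\sum_ja_j=0$ and $\|a_i-a_j\|^2=2+2\kappa$ for $i\ne j$. Choose $\varepsilon\in(0,1)$ so small that

$$
(1-\varepsilon)^{-2}\le1+\frac\kappa2,\qquad\sqrt{2+2\kappa}-\frac{2\varepsilon}{1-\varepsilon}\ge\sqrt{2+\kappa}.\tag{6}
$$

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. For a word $\sigma=\sigma_1\cdots\sigma_\ell$ over $[n]$, define a point and an affine function by

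$$
q_\sigma=\sum_{i=1}^\ell\varepsilon^{i-1}a_{\sigma_i},\qquad\pi_\sigma(x)=t-2q_\sigma^Ty+\|q_\sigma\|^2.
$$

The scenarios are the words of lengths $\ell=1,\dots,p+1$, with

$$
C_\sigma=\{\pi_\sigma\ge(2+\kappa)\varepsilon^{2\ell-2}\},\qquad\bar C_\sigma=\{\pi_\sigma\le(1+\kappa/2)\varepsilon^{2\ell}\}.
$$

For the empty word, the second formula gives the halfspace $\{t\le1+\kappa/2\}$. Let $X$ be its intersection with a large box.

Since $\sum_ja_j=0$, every word $\sigma$ of length $\ell\le p$ satisfies

$$
\frac1n\sum_{j=1}^n\pi_{\sigma j}=\pi_\sigma+\varepsilon^{2\ell}.
$$

On $\bar C_\sigma$ the right-hand side is at most $(2+\kappa/2)\varepsilon^{2\ell}$, so every point of $\bar C_\sigma$ misses some $C_{\sigma j}$. Likewise, every point of $X$ misses some $C_j$. A feasible point would therefore lie in some $\bar C_j$, then in some $\bar C_{jj'}$, and so on. This puts one scenario of each length $1,\dots,p+1$ in recovery. Hence the instance is infeasible.

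For a word $\lambda$ of length $p+1$, let $x_\lambda=(q_\lambda,\|q_\lambda\|^2)$, so that $\pi_\sigma(x_\lambda)=\|q_\lambda-q_\sigma\|^2$. If $\sigma$ is a prefix of $\lambda$ of length $\ell\ge0$, then

$$
\|q_\lambda-q_\sigma\|\le\frac{\varepsilon^\ell}{1-\varepsilon}.
$$

By (6), $x_\lambda$ lies in $X$ and in $\bar C_\sigma$ for each nonempty prefix $\sigma$. If $\sigma$ has length $\ell$ and is not a prefix, the two words first differ at a position $i\le\ell$. Then

$$
\|q_\lambda-q_\sigma\|\ge\varepsilon^{i-1}\Bigl(\sqrt{2+2\kappa}-\frac{2\varepsilon}{1-\varepsilon}\Bigr)\ge\varepsilon^{\ell-1}\sqrt{2+\kappa},
$$

so $x_\lambda\in C_\sigma$.

Delete any scenario $\sigma$, and choose $\lambda$ with prefix $\sigma$. The point $x_\lambda$ becomes feasible, with the other $p$ nonempty prefixes of $\lambda$ in recovery. Thus a determining set contains every scenario. □

*Proof of the upper bound* As in Sect. 2, assume that the instance is infeasible and $X\ne\emptyset$. Call $V\subseteq[k]$ *admissible* if $X\cap C_{[k]\setminus V}\ne\emptyset$. Supersets of admissible sets are admissible. We build a determining set in two steps.

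*Step 1.* We construct pairs $(A_i,V_i)$ successively. While some inadmissible set of size at most $p$ meets all of $A_1,\dots,A_{i-1}$, let $V_i$ be such a set. By Helly's theorem, choose

$$
A_i\subseteq[k]\setminus V_i,\qquad|A_i|\le n+1,\qquad X\cap C_{A_i}=\emptyset.
$$

The sequence is $(n+1,p)$-skew, so the process stops. The union $S_1$ of the sets $A_i$ satisfies

$$
\frac{|S_1|}{n^{p+1}}\le\frac{n+1}{n^{p+1}}\binom{n+p+1}{p}=\Bigl(1+\frac1n\Bigr)\prod_{i=1}^p\frac{n+1+i}{ni}\le\frac32\prod_{i=1}^p\frac{3+i}{2i}<4.
$$

At termination, every set of size at most $p$ that meets all the $A_i$ is admissible.

*Step 2.* Let $V$ be admissible with $|V|\le p$. The sets $C_j$, $j\notin V$, have a common point. By infeasibility, they have none in $X\cap\bar C_V$. Helly's theorem therefore gives

$$
B(V)\subseteq[k]\setminus V,\qquad|B(V)|\le n,\qquad X\cap\bar C_V\cap C_{B(V)}=\emptyset.\tag{7}
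$$

From each inclusion-minimal admissible set of size at most $p$, grow a tree. A node $V$ with $|V|<p$ has the children $V\cup\{j\}$, $j\in B(V)$. Let $S_2$ be the union of the sets $B(V)$ over all nodes of all trees. A root of size $\ell$ contributes at most

$$
n+n^2+\dots+n^{p-\ell+1}\le2n^{p-\ell+1}
$$

indices to $S_2$.

To count the roots, let $y_V$ be the point of smallest norm in $X\cap C_{[k]\setminus V}$. For a root $V$, minimality gives $V(y_V)=V$, so distinct roots have distinct points. By the basis property, $y_V$ is also the point of smallest norm in $X\cap C_{E(V)}$, for some $E(V)\subseteq[k]\setminus V$ with $|E(V)|\le n$.

List the roots of size $\ell$ by nonincreasing $\|y_V\|$. If $V$ precedes $V'$, then $E(V)\cap V'\neq\emptyset$, since otherwise uniqueness of the minimizer would give $y_{V'}=y_V$. The pairs $(E(V),V)$ are thus $(n,\ell)$-skew, and there are at most $\binom{n+\ell}{\ell}$ of them. Consequently,

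$$
|S_2|\le2n^{p+1}\sum_{\ell\ge0}\binom{n+\ell}{\ell}n^{-\ell}=2n^{p+1}\Bigl(1-\frac1n\Bigr)^{-n-1}\le16\,n^{p+1}.
$$

It remains to show that $S=S_1\cup S_2$ is determining. Suppose that $(x,z)$ is feasible for $S$, and let $W=\{i\in S:z_i=1\}$. The set $W$ meets every $A_i$, so it is admissible and contains a root.

If a node $V$ is contained in $W$, then $x\in X\cap\bar C_V$. By (7), $x$ misses $C_j$ for some $j\in B(V)\subseteq S$, and hence $j\in W\setminus V$. We can thus descend to a node of size $p$ contained in $W$, and then find one more element of $W$. This contradicts $|W|\le p$. □

## 4 Applications

### 4.1 Decomposition algorithms

In Algorithm 1 of [4], every cut is derived from a single scenario. If $S$ is the set of scenarios that have contributed cuts, the master problem is a relaxation of the problem for $S$. It can prove the exact optimal value, or infeasibility, only if $S$ is determining.

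Our lower bounds therefore apply to the number of distinct scenarios that must be separated, whatever the separation routine or the branching rule. They hold even if each separation adds a complete description of the scenario. With recovery sets and only two variables, at least $2^{p+1}$ scenarios may be needed. Intersecting all sets with a large box makes the instances satisfy the recession cone assumption of [4]. The upper bounds show that a small sufficient set of scenarios exists; they do not bound the running time or the number of cuts of that algorithm.

Infeasibility is not essential to the lower bounds. In Proposition 2, remove one set $G_{\gamma,l}$ and maximize the left-hand side of its inequality over a large box. The problem is feasible, with value below $d+1$. Deleting any other set $G_{\gamma',l'}$ raises the value to at least $d+1$. The same argument applies to the words of length $p+1$ in Theorem 2.

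**Example 1** Theorem 2(ii) of [4] states that infeasibility is detected whenever any two disjoint scenario sets are more than $2\varepsilon_c$ apart, where $\varepsilon_c$ is the feasibility tolerance. Let $X$ be a triangle of diameter at most $\varepsilon_c$, let $C_1,C_2,C_3$ be its sides, and take $\bar C_i=X$ and $p=0$. No two sets are disjoint and the problem is infeasible, yet the algorithm accepts its first point. The hypothesis must therefore cover larger groups of sets than pairs. □

### 4.2 Problems with a common feasible point

In the scenario approach one often assumes that all scenarios can be satisfied simultaneously. This saves exactly one dimension.

**Corollary 1** *Let $n\ge2$. Among instances of (CCP) with $X\cap C_{[k]}\ne\emptyset$, the worst-case size of a smallest determining set is $h(n-1,p)$.*

*Proof* If $c=0$, the empty set is determining. Otherwise take $x_0\in X\cap C_{[k]}$, and let $v$ and $\delta$ be as in Sect. 2. If $S$ is not determining, its problem has a feasible point $x$ with $cx>v+\delta$. The whole segment from $x_0$ to $x$ is feasible for $S$, and it meets the hyperplane $cx=v+\delta$. So $S$ is determining exactly when its problem is infeasible on this hyperplane. This gives the upper bound.

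Conversely, take a minimal $p$-infeasible family of compact convex sets $D_i$ inside a large box $Y\subset\mathbb R^{n-1}$. Let

$$
C_i=\operatorname{conv}\bigl((D_i\times\{1\})\cup\{0\}\bigr),\qquad X=\operatorname{conv}\bigl((Y\times\{1\})\cup\{0\}\bigr),
$$

and maximize the last coordinate. The optimal value is $0$, and it becomes $1$ when any scenario is deleted. □

For example, consider maximizing the $(p+1)$-th smallest of $k$ continuous concave profits $\varphi_i$ over $X\subset\mathbb R^n$. This is the type of Value-at-Risk objective used for hydro scheduling in [4]. It amounts to maximizing an extra variable $\psi$, restricted to a large interval, with scenario constraints $\psi\le\varphi_i(x)$. These have a common feasible point, so $h(n,p)$ scenarios determine the optimal value.

### 4.3 Carathéodory's theorem with tolerance

A finite family of points *captures the origin with tolerance $p$* if its convex hull contains the origin after the deletion of any $p$ or fewer members. Let $c(n,p)$ be the least number such that every such family in $\mathbb R^n$ has a subfamily of at most that size with the same property. The hypergraph method of [5] gives $O(p^n)$ for fixed $n$. For $n\ge4$, the true order is $p^{n-2}$.

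**Corollary 2** *For all $n\ge4$ and $p\ge0$,*

$$
\frac1e\binom{n+p-1}{p+1}\le c(n,p)\le10\binom{n+p-1}{p+1}.
$$

*Proof* By separation, points $a_i$ capture the origin with tolerance $p$ if and only if the sets $\{u:a_i^Tu<0\}$ form a $p$-infeasible family.

Apply Theorem 1 in each of the hyperplanes $u_n=1$ and $u_n=-1$, and take the union of the two subfamilies obtained. Suppose that some $u$ misses at most $p$ sets of this union. Since the sets are open cones, we can perturb and scale $u$ to obtain such a point with $u_n=\pm1$, a contradiction. Hence $c(n,p)\le2h(n-1,p)$.

For $p=0$, the lower bound follows from $c(n,0)=n+1$. For $p\ge1$, take the open version of Proposition 2 in $\mathbb R^{n-1}$, with $m$ chosen as in Theorem 1. Write its halfspaces as $\{y:b_i^Ty<\beta_i\}$. Use the points $(b_i,-\beta_i)$ together with $(0,-j)$ for $j=1,\dots,p+1$.

Every $u$ with $u_n\le0$ misses the last $p+1$ sets. For $u_n>0$, scaling to $u_n=1$ recovers the family of Proposition 2. Thus the points capture the origin with tolerance $p$, and every point arising from a set $G_{\gamma,l}$ is indispensable. □

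## 5 Conclusions

Under (A1)–(A3), we have found the worst-case number of scenarios that determine a convex chance-constrained problem, up to absolute constants. It is $\binom{n+p}{p+1}$ without recovery constraints when $n\ge3$, and $n^{p+1}$ with recovery constraints when $n\ge2$. The first result gives the order of the Helly number with tolerance, and shows that convexity saves a full power of $p$ over the hypergraph bound. The second shows that recovery constraints can require exponentially many scenarios even with two variables.

For (CCP) in the plane, our bounds are $\Omega(p)$ and $O(p\log p)$. We leave open whether the logarithm is necessary.
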